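# The critical time step for projected Newton–Krylov methods in reacting systems with species-dependent transport

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A backward Euler step for an advection–diffusion–reaction system requires a root of a large nonlinear system in a box of nonnegative concentrations. We determine the step sizes for which such a root can be found reliably on every mesh. Each species may have its own conservative M-matrix transport. The kinetics is smooth, preserves positivity, produces mass at a bounded rate, and has bounded reaction orders. We give a variational formula for a critical time step that involves only the kinetics and the box.

Below this step, the box contains at most one root. If there is one, a projected Newton–Krylov method with a new merit function converges to it globally, at a rate independent of the mesh and the transport. Above this step, provided that the influence graph of the species is strongly connected, some discretization has two roots. If the kinetics is also nonlinear and has a negative feedback cycle, then finding an approximate root in the box is NP-hard. It is PPAD-hard even when the box contains all nonnegative roots. The critical step can exceed the classical logarithmic norm bound by an arbitrarily large factor.

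KEY WORDS: nonlinear equations with constraints; projected Newton–Krylov method; global convergence; backward Euler method; critical time step

## 1. INTRODUCTION

Stiff reacting flows are integrated implicitly, and the computed concentrations have to remain nonnegative. With $s$ species and $n$ cells, a backward Euler step of size $\tau$ leads to the constrained system

$$F_{ij}(x):=m_j\big(x_{ij}-b_{ij}-\tau f_i(x_j)\big)+\sum_{j'=1}^n A^{(i)}_{jj'}x_{ij'}=0,\qquad x\in\Omega^n. \tag{1}$$

Here $x_j\in\mathbb R^s$ is the composition of cell $j$ and $m_j>0$ is its volume. The data $b_{ij}>0$ contain the previous time level and the inflow. The constraint set is a box $\Omega=\prod_i[l_i,L_i]$ with $0\le l_i<L_i<\infty$.

The matrix $A^{(i)}$, which includes the factor $\tau$, transports species $i$. We require only that its off-diagonal entries are nonpositive and its column sums are nonnegative. This covers upwind advection and two-point diffusion on any finite volume mesh, with outflow boundaries and with drifts that differ between species. A choice of $n,m,A,b$ is called a *discretization*.

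The kinetics $f:\mathbb R^s\to\mathbb R^s$ is of class $C^2$, with Jacobian $J$. We make three assumptions throughout.

- **(A1)** $f_i(x)\ge0$ whenever $x\ge0$ and $x_i=0$.
- **(A2)** There are $\omega>0$ and $C_0\ge0$ such that $\omega^\top f(x)\le C_0$ for all $x\ge0$.
- **(A3)** There is $K_0>0$ such that $x_k|J_{ik}(x)|\le K_0\big(f_i(x)+K_0x_i\big)$ on $\Omega$ for all $i,k$.

Every mass-conserving mechanism with mass action rates satisfies them, with $\omega$ the vector of molar masses. Assumption (A3) bounds the reaction orders and is automatic if $l>0$.

Van Veldhuizen, Vuik, and Kleijn [1] solved systems of this kind by projected Newton–Krylov methods. Chen and Vuik [2] showed that the projected Newton direction need not decrease $\|F\|$. They added projected gradient steps and proved that accumulation points are stationary for $\frac12\|F\|^2$ on the constraint set. A time integrator, however, needs a root, and it needs a convergence rate that survives mesh refinement. We ask when any globalization technique can deliver this.

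The answer is governed by a number $\tau_c=\tau_c(f,\Omega)\in(0,\infty]$, defined in Section 2.

1. If $\tau<\tau_c$, every discretization has at most one root in $\Omega^n$. If there is one, Algorithm 1 converges to it from every positive starting point in $\Omega^n$, at a rate independent of $n$, $m$, and $A$. Fast local convergence is retained (Theorems 4 and 5).
2. If $\tau>\tau_c$ and the influence graph of $f$ is strongly connected, some discretization has two roots in $\Omega^n$ (Theorem 9).
3. If, in addition, $f$ is not affine on $\Omega$ and the graph has a negative cycle, then no polynomial-time method finds approximate roots in $\Omega^n$ for all solvable discretizations, unless P = NP (Theorem 13).

For such kinetics, uniqueness on all meshes, mesh-independent global convergence, and tractability therefore end at the same step size. Statements 2 and 3 use species-dependent transport. Narrower classes, such as pure diffusion, may allow larger steps.

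The classical sufficient condition for uniqueness is $\tau\mu<1$, where $\mu$ bounds a logarithmic norm of the Jacobian [3]. For general conservative transport the natural norm is a weighted $\ell^1$ norm; compare [4]. For pure diffusion, Aminzare and Sontag [5] proved contraction in weighted $L^p$ norms. Thompson's metric [6] gives a different sufficient condition, used recently for reaction networks in [7]. Structural criteria for well-mixed reactors appear in [8, 9]. Reis [10] studied NP-hardness of steady states when the mechanism is part of the input. In our results the mechanism and the step are fixed.

We measure errors by weighted $\ell^p$ norms of $x^{1/p}-y^{1/p}$. These Hellinger–Matusita distances run from the $\ell^1$ distance to Thompson's metric. That linear transport does not increase them is a form of the data processing inequality; compare [11]. Our main finding is that this family is complete: if none of its members proves uniqueness, then, apart from the critical step itself, uniqueness is false for strongly connected kinetics.

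The result has analogues in the necessity of scaled small-gain conditions [12] and in the computational transition for spin systems [13]. The separation argument in Lemma 8 follows the theory of resource conversion [14], and power functions arise for related reasons in [15]. The extraction of a squaring map from an arbitrary nonlinearity is borrowed from neural network approximation [16].

Section 2 presents the method and its convergence. Section 3 treats steps larger than $\tau_c$. Section 4 gives examples, and Section 5 concludes.

Vector inequalities are componentwise, $\mathbf 1$ is a vector of ones, $\|\cdot\|$ is the Euclidean norm, and $\mathcal P$ is the orthogonal projection onto $\Omega^n$. An *$\varepsilon$-root* is a point $x\ge0$ with $\|F(x)\|_\infty\le\varepsilon$.

## 2. PROJECTED NEWTON–KRYLOV METHOD BELOW THE CRITICAL STEP

We begin with the definition of $\tau_c$. Let $1\le p<\infty$, let $w\in\mathbb R^s$ be positive, and put $\phi(t)=|t|^p$. For $x>0$ and $\xi\in\mathbb R^s$, write $u_i=\xi_i/x_i$ and set

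$$H(x,\xi)=\sum_iw_ix_i\phi(u_i),\qquad D(x,\xi)=\sum_iw_i\Big[\phi'(u_i)\,(J(x)\xi)_i-(p-1)f_i(x)\phi(u_i)\Big].$$

The function $H$ is positively homogeneous of degree one in $(x,\xi)$, and $D$ is its derivative in the direction $(f(x),J(x)\xi)$. Define

$$\mu_{p,w}=\sup_{x,\xi}\frac{D(x,\xi)}{H(x,\xi)},\qquad \mu_*=\inf_{1\le p<\infty}\ \inf_{w>0}\ \mu_{p,w}. \tag{2}$$

The supremum is over $x\in\operatorname{int}\Omega$ and all $\xi$ without zero components. For $p=1$ it is the classical logarithmic norm bound

$$\mu_{1,w}=\max_{x\in\Omega}\max_k\Big(J_{kk}(x)+\sum_{i\ne k}\frac{w_i}{w_k}|J_{ik}(x)|\Big). \tag{3}$$

The case $p=\infty$ is represented by the condition that, for some vector $c>0$,

$$\sum_{k\ne i}c_kx_k|J_{ik}(x)|\le c_i\big(f_i(x)-x_iJ_{ii}(x)\big)\quad\text{for all }i\text{ and all }x\in\Omega. \tag{4}$$

The **critical time step** is

$$\tau_c=\begin{cases}\infty,&\text{if (4) holds for some }c>0\text{, or if }\mu_*\le0,\\ 1/\mu_*,&\text{otherwise.}\end{cases} \tag{5}$$

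Next we introduce the step that replaces the projected gradient. Let $M$ be multiplication by the cell volumes, let $A=\operatorname{diag}(A^{(i)})$, and let $\alpha>0$. Put $W=(1+\alpha)M+A$ and $E(x)=\alpha x+\tau f(x)$, where $E$ acts cell by cell. Define

$$T_0(x)=x-W^{-1}F(x)=W^{-1}M\big(b+E(x)\big),\qquad T=\mathcal P\circ T_0. \tag{6}$$

The map $T_0$ is the shifted Picard map of monotone iteration theory [17], although it need not be monotone here. Each block of $W$ is a nonsingular M-matrix. Hence each block $U$ of $W^{-1}M$ is nonnegative with positive diagonal. Taking column sums in $W(W^{-1}M)=M$ gives

$$\sum_jm_jU_{jj'}\le\frac{m_{j'}}{1+\alpha}. \tag{7}$$

**Lemma 1**
For every $\tau>0$ and every discretization, $F$ has a nonnegative root. Every nonnegative root is positive.

*Proof*
Let $\Lambda=\sum_jm_j(\omega^\top b_j+\tau C_0)$ and $\Sigma=\{x\ge0:\sum_jm_j\omega^\top x_j\le\Lambda\}$. By (A1), $E\ge0$ on any given bounded part of the orthant if $\alpha$ is large. By (A2) and (7), $T_0$ then maps $\Sigma$ into itself, so Brouwer's theorem gives a root. Any nonnegative root satisfies $x=T_0(x)\ge W^{-1}Mb>0$ for large $\alpha$. □

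Put $\rho(a,a')=|a^{1/p}-a'^{1/p}|^p$ for $a,a'\ge0$. The following estimate holds uniformly up to zero concentrations.

**Lemma 2**
Let $\mu>\mu_{p,w}$. For all sufficiently large $\alpha$ and all $x,y\in\Omega$,

$$\sum_iw_i\,\rho\big(E_i(x),E_i(y)\big)\le(\alpha+\tau\mu)\sum_iw_i\,\rho(x_i,y_i).$$

*Proof*
Fix $K\ge K_0+1$ with $\mu+K>0$, and put $\tilde f=f+Kx$ and $\tilde J=\tilde f'$. Then $E=(\alpha-\tau K)(x+h\tilde f)$ with $h=\tau/(\alpha-\tau K)$. Below, constants $C$ and terms $o(1)$, as $h\to0$, are uniform in $x$ and $\xi$. By (A3), $\tilde f_i\ge x_i$ and

$$x_k|\tilde J_{ik}|\le C\min\{\tilde f_i,x_k\}\le C\tilde f_i^{\,1-1/p}x_k^{1/p}. \tag{8}$$

In the variables $x_i^{1/p}$, the set $\Omega$ is still a box, and $(\sum_i w_i\rho(x_i,y_i))^{1/p}$ is a norm distance with length element $H^{1/p}/p$. By integration along segments and continuity, it suffices to show for small $h$ that

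$$H^+:=H(x+h\tilde f,\ \xi+h\tilde J\xi)\le1+h(\mu+K)\quad\text{if }x\in\operatorname{int}\Omega\text{ and }H(x,\xi)=1. \tag{9}$$

For $p=1$ this follows from (3). Let $p>1$. We may assume $H^+\ge1$. Put

$$r_i=\frac{(\tilde J\xi)_i}{\tilde f_i},\qquad v_i=\frac{x_iu_i+h\tilde f_ir_i}{x_i+h\tilde f_i},\qquad \Delta(a,v)=\phi(a)-\phi(v)-\phi'(v)(a-v)\ge0.$$

By (8), $\sum_i\tilde f_i|r_i|^p\le C$. Since $v_i$ is a weighted mean of $u_i$ and $r_i$,

$$H^+=\sum_iw_i(x_i+h\tilde f_i)\phi(v_i)=1-\sum_iw_ix_i\Delta(u_i,v_i)+h\sum_iw_i\tilde f_i\big[\phi(r_i)-\Delta(r_i,v_i)\big]. \tag{10}$$

Thus $H^+\ge1$ implies $\sum_ix_i\Delta(u_i,v_i)\le Ch$ and $\sum_i\tilde f_i\Delta(r_i,v_i)\le C$.

The function $\Delta$ is homogeneous of degree $p$ and vanishes only for $a=v$. By compactness of the unit circle, for each $\eta>0$ there is $C_\eta$ with $|a-v|^p\le\eta|a|^p+C_\eta\Delta(a,v)$. Consequently,

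$$\sum_ix_i|u_i-v_i|^p=o(1),\qquad \sum_i\tilde f_i|v_i|^p\le C. \tag{11}$$

As $\phi(r)-\Delta(r,v)=\phi'(v)r-(p-1)\phi(v)$, identity (10) gives

$$H^+\le1+h\sum_iw_i\Big[\phi'(v_i)\sum_k\tilde J_{ik}x_ku_k-(p-1)\tilde f_i\phi(v_i)\Big].$$

Replace $u_k$ by $v_k$ in this sum. By (8) and (11), the sum changes by at most

$$C\sum_{i,k}\big(\tilde f_i|v_i|^p\big)^{1-1/p}\big(x_k|u_k-v_k|^p\big)^{1/p}=o(1).$$

The new sum equals $D(x,\xi')+KH(x,\xi')$, where $\xi'_i=x_iv_i$. By (11), $H(x,\xi')=1+o(1)$. Hence $H^+\le1+h(\mu_{p,w}+K+o(1))$, which proves (9). □

Let $\tau<\tau_c$. If (4) holds for some $c>0$, let $\mathcal X=\{x\in\Omega^n:x>0\}$ and

$$d(x,y)=\max_{i,j}c_i^{-1}\big|\log x_{ij}-\log y_{ij}\big|. \tag{12}$$

Otherwise, choose $p,w,\mu$ with $\mu_{p,w}<\mu<1/\tau$, and let $\mathcal X=\Omega^n$ and

$$d(x,y)=\Big(\sum_{i,j}m_jw_i\big|x_{ij}^{1/p}-y_{ij}^{1/p}\big|^p\Big)^{1/p}. \tag{13}$$

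In both cases $(\mathcal X,d)$ is complete.

**Lemma 3**
Let $\tau<\tau_c$. There are $\alpha>0$ and $\theta<1$ such that, for every discretization,

$$d(Tx,Ty)\le d(T_0x,T_0y)\le\theta\,d(x,y),\qquad x,y\in\mathcal X.$$

These constants depend only on $f,\Omega,\tau$, except that in case (12) $\theta$ also depends on a positive lower bound for $b$.

*Proof*
The projection clips each coordinate to an interval, and it still does so in the variables $x^{1/p}$ or $\log x$. This gives the first inequality.

In case (13), $\rho$ is homogeneous of degree one. It is subadditive on $[0,\infty)^2$ by the reverse triangle inequality in $\ell^p$. Hence adding $b$ does not increase $d$. By subadditivity and (7), applying $W^{-1}M$ multiplies $d^p$ by at most $1/(1+\alpha)$. Lemma 2 now gives $\theta^p=(\alpha+\tau\mu)/(\alpha+1)<1$.

In case (12), take $\alpha$ so large that $E\ge0$ and $\alpha+\tau J_{ii}\ge0$ on $\Omega$. Let $\bar E=\max_{i}\max_\Omega E_i$ and $\theta=\bar E/(\bar E+\min b)$. If $|\xi_k|\le c_kx_k$ for all $k$, then (4) yields

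$$|(E'(x)\xi)_i|\le c_iE_i(x)\le\theta c_i\big(b_{ij}+E_i(x)\big).$$

Integration along segments in the variables $\log x$ shows that $b+E$ is $\theta$-Lipschitz. The blocks of $W^{-1}M$ preserve inequalities $\lambda^{-1}y\le x\le\lambda y$, so they do not increase $d$. □

We take $\Theta(x)=d(x,Tx)$ as the merit function. Its evaluation needs one value of $F$ and $s$ decoupled linear transport solves with fixed matrices. No transposed Jacobian is needed. Safeguarding fast steps by a fixed-point residual is a known technique [18]; what matters here is the choice of $d$.

**Algorithm 1** Projected Newton–Krylov method with merit function $\Theta$

**Require:** a positive $x^0\in\Omega^n$ and forcing terms $\eta_k\in[0,1)$.

**For** $k=0,1,\dots$ **do**

1. Set $x^{k+1}=\mathcal P\big(x^k-W^{-1}F(x^k)\big)$.
2. Run a preconditioned Krylov method, with any iteration budget, to seek $\delta^k$ with
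$$\|F(x^k)+F'(x^k)\delta^k\|\le\eta_k\|F(x^k)\|. \tag{14}$$
3. If it succeeds, put $y^k=\mathcal P(x^k+\delta^k)$. If $y^k>0$ and $\Theta(y^k)<\Theta(x^{k+1})$, replace $x^{k+1}$ by $y^k$.

**Theorem 4**
Let $\tau<\tau_c$, and take $\alpha,\theta$ from Lemma 3. For every discretization the following hold.

(a) System (1) has at most one root in $\Omega^n$.

(b) The iterates of Algorithm 1 converge to the unique fixed point $x^*$ of $T$, and
$$d(x^k,x^*)\le\frac{1+\theta}{1-\theta}\,\theta^k\,d(x^0,x^*).$$
Either $F(x^*)=0$, or there is no root in $\Omega^n$.

(c) Let $f$ be polynomial, and let $f,\Omega,\tau$ be fixed and rational. If a rational discretization has a root in $\Omega^n$, then an $\varepsilon$-root in $\Omega^n$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$, and, in case (12), in $1/\min b$.

*Proof*
By Lemma 3, $T$ has a unique fixed point in $\mathcal X$. Every root in $\Omega^n$ is positive by Lemma 1 and is a fixed point of $T$. This proves (a) and the last claim of (b). The triangle inequality gives

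$$(1-\theta)\,d(x,x^*)\le\Theta(x)\le(1+\theta)\,d(x,x^*). \tag{15}$$

Since $\Theta(x^{k+1})\le\Theta(Tx^k)\le\theta\,\Theta(x^k)$, assertion (b) follows.

For (c), take $\alpha$ rational and iterate $T$ from the upper corner of the box. After each step, round upward to $N$ binary places and project. Each step takes polynomial time. Let $\ell$ be the input length. The components of $Tx$ are at least $\min\{L_i,\ m_jb_{ij}/((1+\alpha)m_j+A^{(i)}_{jj})\}$. Hence, in either metric, one rounding has size at most $2^{O(\ell)}2^{-N/p}$, where we read $p=1$ in case (12). The accumulated rounding error is at most $(1-\theta)^{-1}$ times this. Finally, $d(x^0,x^*)\le2^{O(\ell)}$ and $\|F(x)\|_\infty\le2^{O(\ell)}d(x,x^*)$ on $\mathcal X$. Polynomially many steps and binary places therefore suffice. □

**Theorem 5**
In Theorem 4, suppose that $F(x^*)=0$. Then $F'(x^*)$ is nonsingular. If step 2 succeeds for all large $k$, then

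$$\|x^{k+1}-x^*\|\le C\big(\eta_k+\|x^k-x^*\|\big)\|x^k-x^*\|$$

for all large $k$, where $C$ may depend on the discretization. The convergence is thus Q-superlinear if $\eta_k\to0$, and Q-quadratic if $\eta_k=O(\|F(x^k)\|)$.

*Proof*
Near $x^*>0$, a smooth change of variables turns $d$ into a norm distance. By Lemma 3 and continuity from the interior, $T_0'(x^*)$ has spectral radius at most $\theta$. So $F'(x^*)=W(\mathrm{Id}-T_0'(x^*))$ is nonsingular. Taylor's theorem and (14) give the asserted bound for $x^k+\delta^k$. It passes to $y^k$ because $\mathcal P$ is nonexpansive, and in particular $y^k>0$ for large $k$. It then passes to $x^{k+1}$ by $\Theta(x^{k+1})\le\Theta(y^k)$, by (15), and by the local equivalence of $d$ with the Euclidean distance. □

## 3. BEYOND THE CRITICAL STEP

The *influence graph* of $f$ has the species as vertices. For $k\ne i$, it has an arc $k\to i$ of sign $\sigma=\pm1$ if $\sigma J_{ik}(x)>0$ for some $x\in\operatorname{int}\Omega$. Both signs may occur. A directed cycle is *negative* if the product of its signs is $-1$.

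In this section we assume that $\tau>\tau_c$ and that the influence graph is strongly connected. We first show that the chemistry can then amplify a small perturbation of a flux.

A *device* consists of input ports, output ports, and an ordered finite list of cells. Each port carries a nonnegative flux of one species. Cell $j$ has a volume $m_j>0$, data $b_j>0$, a throughflow $q_j>0$, and the equation

$$q_jx_j+m_j\big(x_j-b_j-\tau f(x_j)\big)=I_j. \tag{16}$$

The *sources* of species $i$ are the input fluxes of that species and the outflows $q_jx_{ij}$. Each inflow $I_{ij}$, and each output of species $i$, is a nonnegative constant plus a nonnegative combination of these sources. The inflow $I_j$ uses only inputs and earlier cells. The coefficients with which any one source is used add up to at most one. Fluxes can thus be split, merged, discarded, or increased by a constant.

Devices can be connected in series and in parallel. Suppose that no output draws directly on an input. Feeding each input from its own output of the same species then produces a system of the form (1). Indeed, the constants are absorbed in $b$, and the $j$th column sum of $A^{(i)}$ is $q_j$ times the discarded fraction.

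A *state* is a nonnegative solution of the equations (16). By Lemma 1, applied cell by cell, every input has a state. Summing (16) with the weights $\omega$ gives the *mass inequality*

$$\omega\text{-weighted total output}\ \le\ \omega\text{-weighted total input}+\text{const}. \tag{17}$$

The constant is $\sum_jm_j(\omega^\top b_j+\tau C_0)$ plus the weighted constants of the device. If (16) holds only approximately, the weighted residuals are added to it. The same summation bounds the states when the inputs are bounded.

A device is *regular* at an input if it has exactly one state there, all cells of this state lie in $\operatorname{int}\Omega$, and the Jacobians of the equations (16) are nonsingular. Boundedness of states and the implicit function theorem have three consequences.

- Regularity persists at nearby inputs, and the output is a $C^2$ function there. We denote a device and this function by the same letter.
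- Regularity on a compact set of inputs persists under small changes of the coefficients.
- On such a set, nonnegative approximate states tend uniformly to the exact state as the residuals and the changes of coefficients tend to zero.

To record first-order behavior, write $a[i,u]$ for a flux $a(1+\epsilon u)$ of species $i$, where $a>0$ and $\epsilon$ is a small parameter. Let $\nu,\nu'$ be finite formal sums of such terms. We write $\nu\succeq\nu'$ if some device, regular at $\epsilon=0$, transforms the inputs $\nu$ into the outputs $\nu'$ up to $o(\epsilon)$. Terms with the same symbol can be split and merged, so this is well defined.

The relation $\succeq$ is reflexive and transitive. Relations can be added. They can be multiplied by $t>0$, by scaling all volumes, throughflows, and constants. They can also be *dilated*, that is, every $u$ can be replaced by $\lambda u$ for one real $\lambda$. Discarding, supplying, and merging give

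$$[i,u]\succeq0\succeq[i,0],\qquad t[i,u]+(1-t)[i,v]\succeq[i,tu+(1-t)v]\quad(0<t<1). \tag{18}$$

**Lemma 6**
Let $x\in\operatorname{int}\Omega$. For all small $h>0$ and all $u\in\mathbb R^s$, we have $\sum_iI_i[i,v_i]\succeq\sum_ix_i[i,u_i]$, where, with $\xi_i=x_iu_i$,

$$I=(1+h)x-h\tau f(x)-h^2\mathbf 1,\qquad I_iv_i=(1+h)\xi_i-h\tau(J(x)\xi)_i. \tag{19}$$

The linear map $u\mapsto v$ is invertible, and for fixed $v$,

$$u_i=v_i+\frac{h\tau}{x_i}\Big(\sum_kJ_{ik}(x)x_kv_k-f_i(x)v_i\Big)+O(h^2). \tag{20}$$

*Proof*
Take one cell with $q=1$, $m=h$, and $b=h\mathbf 1$. Then $x$ is a state for the inflow $I$, which is positive for small $h$. By (A2), all states for this inflow lie in a compact convex set independent of $h$. On that set, the left side of (16) is the identity plus a map with derivative $O(h)$. The cell is therefore regular for small $h$. Linearization gives (19), and expansion in $h$ gives (20). □

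Apply the lemma with only $v_k\ne0$. An arc $k\to i$ of sign $\sigma$ then gives constants $a,\beta>0$ with

$$[k,u]\succeq a[i,\sigma\beta u]\quad\text{for all }u. \tag{21}$$

Put $e=[1,1]+[1,-1]$. The next lemma uses the failure of (4), and the one after it uses $\tau\mu_*>1$.

**Lemma 7**
For every $\nu$ there is $t>0$ with $te\succeq\nu$.

*Proof*
Consider the set of $u$ such that $te\succeq[i,u]$ for some $t$. By (18) and dilation by $-1$, it is a symmetric interval. Let $c_i$ be its supremum. We have $c_1\ge1$, and (21) gives $c_i\ge\beta c_k$ along each arc. By strong connectivity, the $c_i$ are positive, and they are either all finite or all infinite.

Suppose that they are finite. By Lemma 6 and continuity, if $|v_k|\le c_k$ for all $k$, then $u_i\le c_i$. Choose $v_i=c_i$ and $v_k=c_k\operatorname{sign}J_{ik}(x)$ for $k\ne i$. Letting $h\to0$ in (20) yields (4), which contradicts $\tau_c<\infty$. Hence all $c_i$ are infinite, and the assertion follows by addition. □

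**Lemma 8**
We have $e\succeq\nu$ for every $\nu$.

*Proof*
In the real vector space whose basis is the set of symbols $[i,u]$, consider the convex cone

$$\mathcal C=\{\nu-\nu':\nu\succeq\nu'\}.$$

Suppose first that $-e\in\mathcal C$. Then $\nu_0\succeq\nu_0+e$ for some $\nu_0$, and by iteration $\nu_0\succeq Ne$ for every integer $N\ge1$. Lemma 7 gives $t$ with $te\succeq\nu_0$. Thus $e\succeq(N/t)e$ for all $N$, and a second application of Lemma 7 proves the assertion.

It remains to exclude $-e\notin\mathcal C$. By Lemma 7, for each vector $z$ we have $te\pm z\in\mathcal C$ when $t$ is large. So $e$ is an algebraically interior point of $\mathcal C$. If $-e\notin\mathcal C$, the separation theorem [19, V.1.12] gives a nonzero linear functional $\Phi\ge0$ on $\mathcal C$, and necessarily $\Phi(e)>0$. After averaging over the reflection $u\mapsto-u$ and scaling, the functions $\phi_i(u)=\Phi([i,u])$ are even and $\phi_1(1)=1$.

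Let $\mathcal K$ be the nonempty set of all linear functionals that are nonnegative on $\mathcal C$ and have these two properties. For each of them, (18) shows that the $\phi_i$ are convex and nonnegative, with $\phi_i(0)=0$. By Lemma 7, each value $\phi_i(u)$ is bounded on $\mathcal K$. Hence $\mathcal K$ is convex and compact in the topology of pointwise convergence.

Moreover, $\phi_i(u)>0$ for $u\ne0$. For $i=1$, Lemma 7 and dilation give $t([1,u]+[1,-u])\succeq e$ for some $t$, which proves the claim. For other $i$, apply (21) along a path from $i$ to $1$.

The positive reals therefore act on $\mathcal K$ by the continuous maps

$$(S_\lambda\phi)_i(u)=\phi_i(\lambda u)/\phi_1(\lambda),\qquad S_\lambda S_{\lambda'}=S_{\lambda\lambda'}.$$

By the Schauder–Tychonoff theorem [19, V.10.5], each $S_\lambda$ has a fixed point. The fixed-point sets for $\lambda=2^{2^{-k}}$, $k=0,1,\dots$, are compact and decreasing, so they have a common element. This element satisfies $\phi_i(\lambda u)=\phi_1(\lambda)\phi_i(u)$ for a dense group of $\lambda>0$. Convex functions on $\mathbb R$ are continuous, so the identity holds for all $\lambda>0$. It follows that

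$$\phi_i(u)=w_i|u|^p,\qquad w_i>0,$$

where $p\ge1$ by convexity and $\phi_i(0)=0$.

Apply this functional to the relation of Lemma 6. We obtain

$$H(x,\xi)\le H\big((1+h)x-h\tau f(x)-h^2\mathbf 1,\ (1+h)\xi-h\tau J(x)\xi\big).$$

If $\xi$ has no zero component, differentiation at $h=0$ gives $0\le H(x,\xi)-\tau D(x,\xi)$. Thus $\tau\mu_{p,w}\le1$, which contradicts $\tau\mu_*>1$. □

From now on, ports carry species 1 unless stated otherwise.

**Theorem 9**
Let $\tau>\tau_c$, and let the influence graph be strongly connected. Then some discretization has two distinct roots in the interior of $\Omega^n$.

*Proof*
By Lemma 8, $e\succeq[1,6]$. The corresponding device has two inputs, and one of its two partial derivatives has modulus at least 3. Replacing the other input by the constant 1 gives $[1,1]\succeq[1,\lambda]$ with $|\lambda|\ge3$. Repeat this an even number of times, mix with $[1,0]$, and discard any excess. We obtain

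$$a[1,u]\succeq a'[1,u']\quad\text{for all }a,a',u,u'>0. \tag{22}$$

Send a unit flux of species 1 into a scaled copy of the cell of Lemma 6, with the other species supplied as constants. By (20) and (22), this cell can be followed by a device such that the pair realizes $[1,1]\succeq[1,4]$. Finish with $y\mapsto(y+1)/2$. The resulting device $g$ is regular near 1, and its output does not draw directly on its input. By construction and (17), there is $B>0$ such that

$$g(1)=1,\qquad g'(1)=2,\qquad\text{every state with input }y\text{ has output at most }y/2+B. \tag{23}$$

Choose $y_1\ne1$ so close to 1 that $\kappa=(y_1-1)/(g(y_1)-1)$ lies in $(0,1)$. The device $\kappa g+1-\kappa$ fixes both $1$ and $y_1$. Connecting its output to its input gives a discretization with two roots. □

**Remark 10**
Without strong connectivity, the uniqueness threshold is $\min_{\mathcal S}\tau_c(\mathcal S)$. Here $\mathcal S$ runs over the strongly connected components, and $\tau_c(\mathcal S)$ is defined by (2)–(5) with all indices restricted to $\mathcal S$ and $x$ still ranging over $\Omega$. Below this value, apply Lemma 3 to the components in topological order, with the upstream species frozen. This is legitimate because its reaction estimates are made cell by cell. Above it, run the preceding proofs in a minimizing component, supplying the other species as constants. Since $J$ is block triangular, (19) then holds with indices restricted to that component.

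We now turn amplification into computation. For the next two lemmas, assume also that $f$ is not affine on $\Omega$ and that the influence graph has a negative cycle.

For $\lambda>0$ and $N\ge1$ with $\lambda2^{-N}\le1$, let $g_{\lambda,N}$ consist of $y\mapsto1+\lambda2^{-N}(y-1)$ followed by $N$ copies of $g$. There are $z_0,C_1>0$, independent of $\lambda$ and $N$, such that this device is regular at every nonnegative input $1+z/\lambda$ with $|z|\le z_0$, and

$$|g_{\lambda,N}(1+z/\lambda)-1-z|\le C_1z^2. \tag{24}$$

Indeed, choose $C_1$ with $|g(1+\zeta)-1-2\zeta|\le\frac12C_1\zeta^2$ near $\zeta=0$, and let $1+\zeta_k$ be the flux after $k$ copies. For small $z_0$, induction gives $|\zeta_k-2^{k-N}z|\le C_14^{k-N}z^2$ and $|\zeta_k|\le2^{k-N+1}|z|$. For an arbitrary input $y\ge0$, (23) shows that every state of $g_{\lambda,N}$ has

$$\text{output}\ \le\ 2B+2^{-N}(1+y). \tag{25}$$

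Call a continuous map $P$ between Euclidean spaces *realizable* if the following holds for every compact $Z$, every $\eta>0$, and all sufficiently small $\delta>0$. Some device is regular at the inputs $\mathbf 1+\delta z$, $z\in Z$, and has outputs $\mathbf 1+\delta\tilde P(z)$ with $\|\tilde P(z)-P(z)\|_\infty\le\eta$.

**Lemma 11**
Every continuous map is realizable.

*Proof*
Realizable maps are closed under composition, Cartesian products, and locally uniform limits. By the Weierstrass theorem and polarization, it suffices to realize affine maps and $z\mapsto z^2$.

Strong connectivity and the negative cycle give a negative closed walk through species 1. By (21) and (22), $[1,1]\succeq2[1,-1]$ and $[1,1]\succeq2[1,1]$. Splitting the input gives $[1,1]\succeq e$. By Lemma 8,

$$[1,1]\succeq\nu\quad\text{for every }\nu. \tag{26}$$

In particular, $z\mapsto(a_1z,\dots,a_kz)$ is realizable for all real $a_1,\dots,a_k$. Constants and averages are realized without cells. Thus all affine maps are realizable.

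Next choose $x\in\operatorname{int}\Omega$ with $f''(x)\ne0$. The map $\Psi$ from inflow to outflow of the cell of Lemma 6 then satisfies $\Psi''(I)[\zeta,\zeta]\ne0$ for some $\zeta$. By (26), a device $\psi$ with one input and with outputs of all species has $\psi(1)=I$ and $\psi'(1)=\zeta$. By the chain rule, $\psi''(1)$ and $(\Psi\circ\psi)''(1)$ are not both zero. So there is a regular device $\psi_0$ with one output, of some species $i$, such that $a:=\psi_0(1)>0$ and $\psi_0''(1)\ne0$.

By (21) and (18), a regular device $\psi_1$ from species $i$ to species 1 has $\psi_1(a)=1$ and $\psi_1'(a)\ne0$. The device $y\mapsto\psi_1\big(a+\kappa(\psi_0(y)-a)\big)$ fixes 1. Its second derivative there is $\kappa\psi_1'(a)\psi_0''(1)+O(\kappa^2)$, which is nonzero for small $\kappa>0$.

Now consider the pairs $(\chi'(1),\chi''(1))$ of regular scalar devices $\chi$ with $\chi(1)=1$. They form a convex set, because the input can be split between scaled devices. This set contains $(1,0)$, a pair $(-1,\beta)$, and a pair with nonzero second entry. It therefore contains some $(0,\beta')$ with $\beta'\ne0$. If $\beta\ne0$, average the first two pairs; otherwise combine the third with $(\pm1,0)$.

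Following this device by one with derivative $2/\beta'$ gives $\chi(1+\delta z)=1+\delta^2(z^2+o(1))$, uniformly for bounded $z$. By (24), $g_{1/\delta,N}\circ\chi$ has output $1+\delta(z^2+o(1))$. □

Lemma 11 controls only small signals. The bound (25), whose constant $B$ does not depend on the map being realized, will exclude unwanted large states. Fix a rational $\gamma\in(0,1]$ with $2\gamma\le z_0$ and $4C_1\gamma\le1/40$, and put $R=4B+4$. The *value* of a flux $y$ is $t=(y-1)/\gamma$.

**Lemma 12**
Let $\Gamma:\mathbb R^k\to[0,1]^{k'}$ be continuous. There are $\varepsilon>0$ and a device with rational coefficients, called a *gate* for $\Gamma$, that is regular on $[0,R]^k$ and whose outputs do not draw directly on its inputs. For every input $y\ge0$ and every nonnegative approximate state with residuals at most $\varepsilon$:

(a) each output is at most $(R+\|y\|_\infty)/2$;

(b) if $\|y\|_\infty\le R$, all cells lie in $\operatorname{int}\Omega$, and the input and output values $t,t'$ satisfy $\|t'-\Gamma(t)\|_\infty<1/10$.

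*Proof*
Realize $P(z)=\Gamma(z/\gamma)$ on $[-1,R-1]^k$ with error $1/40$ and some $\delta\le1$. Precede this device by $y\mapsto\mathbf 1+\delta(y-\mathbf 1)$, and follow each output by $g_{\gamma/\delta,N}$. By (24), the result is regular on $[0,R]^k$, and its output values have error at most $1/20$.

By (17), the fluxes entering the last stage are at most $k\|y\|_\infty+B'$ for all $y\ge0$, with $B'$ independent of $N$. For large $N$, (25) thus bounds the outputs by $2B+1+\|y\|_\infty/4$.

Finally, replace the coefficients of each stage by nearby rationals. Round splitting fractions downward, and keep the factors $1/2$ in the copies of $g$. The constants in (17) vary continuously with coefficients and residuals, so (a) holds if both changes are small. Regularity and (b) follow from the consequences of regularity listed above. □

We use two known hardness results. Satisfiability is NP-complete for formulas with three literals per clause and at most four occurrences of each variable [20].

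The problem PURE-CIRCUIT asks for an assignment of $0$, $1$, or $\bot$ to the nodes of a possibly cyclic circuit, subject to the following rules.

- A NOT gate negates an input in $\{0,1\}$.
- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is complete for PPAD, the complexity class of Brouwer fixed-point problems, even if every node is the output of exactly one gate and the input of exactly one gate [21, Corollary 2.3].

**Theorem 13**
Fix $f$, $\Omega$, and $\tau>\tau_c$. Suppose that $f$ is not affine on $\Omega$, and that its influence graph is strongly connected and has a negative cycle. There is $\varepsilon>0$ such that the following hold, even for discretizations in which each cell has boundedly many neighbors and all coefficients come from a fixed finite set of rationals.

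(a) It is NP-hard to find an $\varepsilon$-root in $\Omega^n$, given that $\Omega^n$ contains an exact root.

(b) It is PPAD-hard to find an $\varepsilon$-root, even given that all $\varepsilon$-roots lie in the interior of $\Omega^n$.

*Proof*
Let $r_{a,a'}$ be the continuous piecewise linear function that is 0 on $(-\infty,a]$, is 1 on $[a',\infty)$, and is linear between. We use finitely many gates, which are built into the reductions, and take the smallest of their tolerances.

Consider any network of gates in which each input is fed by its own output. It is a discretization. At an $\varepsilon$-root, the largest port flux $Y$ satisfies $Y\le(R+Y)/2$ by Lemma 12(a). Hence $Y\le R$, and Lemma 12(b) applies to every gate.

For (b), replace the NOT, NOR, and PURIFY gates of a circuit by gates for

$$1-r_{1/4,3/4}(t),\qquad 1-r_{1/4,3/4}(\max\{t_1,t_2\}),\qquad \big(r_{1/4,1/2}(t),\ r_{1/2,3/4}(t)\big).$$

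Every $\varepsilon$-root lies in the interior of $\Omega^n$, and a root exists by Lemma 1. Read a value $t\le1/4$ as 0, a value $t\ge3/4$ as 1, and any other value as $\bot$. Since the errors are below $1/10$, all rules are satisfied.

For (a), represent each variable by a gate with one input and five outputs, each equal to $r_{1/4,3/4}(t)$. One output returns to the input. The others go to the clauses containing the variable, or are discarded. Represent each clause by a gate for

$$1-r_{3/5,3/4}(\max\{\hat t_1,\hat t_2,\hat t_3\}),$$

where $\hat t_k=t_k$ for a positive literal and $\hat t_k=1-t_k$ for a negative one.

The output $y=1+\gamma t$ of each clause feeds one further cell (16), with inflows

$$I_1=y+qL_1-1-\gamma/2,\qquad I_i=q(l_i+L_i)/2\quad(i>1).$$

Its outflow is discarded. Choose $q$ large, and then choose its volume and $\varepsilon$ small. By (A2), for $y\in[0,R]$ every approximate state of this cell is as close as we wish to $I/q$, whose first component is $L_1+\gamma(t-\frac12)/q$. So the cell lies in $\operatorname{int}\Omega$ if $|t|\le1/10$, and outside $\Omega$ if $t\ge9/10$. This remains true for nearby rational coefficients.

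Suppose that the formula has a satisfying assignment. In terms of values, the feedback output of a variable gate maps each of the intervals $[-0.1,0.1]$ and $[0.9,1.1]$ continuously into itself. Choose a fixed point in the interval prescribed by the assignment, and solve the remaining cells in order. Every clause output then has $|t|<1/10$, so we obtain an exact root in $\Omega^n$.

Conversely, take an $\varepsilon$-root in $\Omega^n$. Declare a variable true if $r_{1/4,3/4}(t)>1/2$ at the input of its gate. Every clause output has value below $9/10$, so each clause has some $\hat t_k>3/5$. Since the errors are below $1/10$, this literal is true. The assignment therefore satisfies the formula. □

Irregular meshes are not the cause of the difficulty.

**Corollary 14**
In Theorem 13, suppose also that $l=0$ and $C_0=0$. Then it is PPAD-hard to find an approximate root, with a tolerance inverse polynomial in $n$, for first-order upwind advection on uniform cubic grids in three dimensions, with species-dependent velocities and $b\in\Omega^n$. All such approximate roots of the hard instances lie in $\Omega^n$.

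*Proof*
Assumptions (A1) and (A2) now give $f(0)=0$. Start from an instance of Theorem 13(b). We may assume $b_j\in\Omega$, counting any excess as constant inflow. Multiply the equations by a common denominator so that the volumes are integers. Replace each cell of volume $m$ by $m$ unit cells that share its inflow and throughflow equally. In a regular device each cell equation has only one nonnegative solution, since a second one would extend to a second state. The modified gates are therefore regular with the same outputs. The mass inequalities are unchanged, so Lemma 12 still applies, with a smaller tolerance. Call these unit cells *reactors*.

Connect the reactors by pipes of further unit cells, with binary trees for splitting and merging. Lead discarded fluxes to the boundary. Produce each constant inflow from the data of boundedly many pipe cells, chosen in $\Omega$. The resulting graph has degree at most three. A subdivision of it can be laid out in a cubic grid of polynomial size, for example by giving every edge its own layer.

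Give each pipe cell the throughflow $Q$ for every species, divided at junctions in the prescribed fractions. Set the velocities on all unused faces to zero, and set all remaining data to $1/Q$. This is an upwind discretization.

Let $x\ge0$ have residual at most $1/Q$, and let $\pi$ denote polynomial bounds in the instance size that are independent of $Q$. Summing all equations with the weights $\omega$ bounds the concentrations, and hence the reactor outflows, by $\pi$. The pipes alone contain no directed cycle. Summation over a pipe cell $j$ and all pipe cells upstream of it therefore gives $Q\|x_j\|\le\pi$. Unused cells satisfy the same bound by (A2).

Thus $\|x_j-\tau f(x_j)\|\le\pi/Q$ outside the reactors, and the pipes deliver the prescribed fluxes with error at most $\pi/Q$. For a sufficiently large polynomial $Q$, the reactor states form an approximate root of the modified gate network within its tolerance, and all cells lie in $\Omega$. □

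**Remark 15**
The two additional hypotheses of Theorem 13 exclude known easy cases. If $f$ is affine on $\Omega$, then (1) is a linear program. Suppose instead that $l=0$, that all arcs are positive, and that a root in $\Omega^n$ exists. Then $T_0$ is order preserving on $\Omega^n$ for large $\alpha$, so the iterates $x^k=T_0^k(0)$ increase and stay below that root. Since $F(x^k)=W(x^k-x^{k+1})$, an $\varepsilon$-root occurs within $O(n/\varepsilon)$ steps for the bounded discretizations of Theorem 13.

## 4. EXAMPLES

The first example gives $\tau_c$ in closed form and compares it with the classical bound.

**Example 16**
Let $f_i(x)=x_i\big(a_i+(Vx)_i\big)$, where $a\le0$ and $V\ne0$ is skew-symmetric. This describes reactions $X_i+X_k\to2X_i$ together with linear decay. We have

$$D=\sum_iw_if_i\phi(u_i)+\sum_{i,k}w_i\phi'(u_i)x_iV_{ik}x_ku_k.$$

For $p=2$ and $w=\mathbf 1$, the second sum vanishes. For any $p$ and $w$, we have $\mu_{p,w}\ge f_i/x_i$, by letting $u$ tend to the $i$th unit vector if $p>1$, and by (3) if $p=1$. Condition (4) fails because its right side is zero. Hence

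$$\mu_*=\max_i\max_{x\in\Omega}\big(a_i+(Vx)_i\big).$$

In particular, consider $X+Y\to2Y$ with rate constant $k_1$, and decay of $Y$ with rate constant $k_2$. Let $\Omega=[0,L]^2$ and $0\le k_2<k_1L$. Then

$$\tau_c=\frac1{k_1L-k_2}.$$

The two arcs have opposite signs, so Theorem 13 applies to every larger step.

With $t=w_2/w_1$, formula (3) gives $\mu_{1,w}\ge k_1L\max\{t-1,1/t\}\ge k_1L(\sqrt5-1)/2$. No weighted $\ell^1$ bound therefore permits a step beyond $1.62/(k_1L)$, whereas $\tau_c\to\infty$ as $k_2\uparrow k_1L$.

The second example shows that autocatalysis is not needed for hardness.

**Example 17**
Consider the single reversible reaction $X+Y\rightleftharpoons Z$, such as $\mathrm{SiH_2}+\mathrm{H_2}\rightleftharpoons\mathrm{SiH_4}$ in chemical vapor deposition. Let $\Omega=[0,L]^3$, let the rates be $r_+=k_+x_1x_2$ and $r_-=k_-x_3$ with $k_\pm>0$, and let $f=(r_+-r_-)(-1,-1,1)^\top$. We claim that

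$$\min\Big\{\frac1{k_+L},\frac1{k_-}\Big\}\le\tau_c\le\max\Big\{\frac8{k_+L},\frac1{k_-}\Big\}. \tag{27}$$

For $p=2$ and $w=\mathbf 1$,

$$D=-r_+\big[(u_1+u_2-u_3)^2+2u_1u_2\big]+r_-\big[u_3^2-(u_1-u_3)^2-(u_2-u_3)^2\big]\le\max\{k_+L,k_-\}\,H.$$

This proves the first inequality.

For the second, note that (4) fails for $i=1$ as $x_3\to0$. Take any $p$ and $w$, and assume $w_1\le w_2$ by symmetry. There are three cases.

- If $2w_3\le w_1+w_2$, let $x\to(0,0,L)$ and $u=\mathbf 1$. This gives $\mu_{p,w}\ge k_-(w_1+w_2-w_3)/w_3\ge k_-$.
- If $p\ge2$, let $x\to(L,L,0)$ and $u\to(1,-1,0)$. This gives $\mu_{p,w}\ge(p-1)k_+L$.
- Otherwise, let $x\to(L,L,0)$ and $u=(1,-\frac12,\frac12)$. In the limit, $H\le L(w_1+w_2)$ and
$$\frac{D}{k_+L^2}=w_1\Big(\frac p2-1\Big)+2^{-p}\big((2p-1)w_2+w_3\big)\ge\frac{w_3}4,$$
because $2p-1\ge2^{p-1}$ on $[1,2]$. Hence $\mu_{p,w}\ge k_+L/8$.

This proves (27). The influence graph is strongly connected, and the cycle $1\to2\to3\to1$ is negative. Theorem 13 and Corollary 14 thus apply to this one reaction whenever $\tau>\tau_c$.

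## 5. SUMMARY AND CONCLUSIONS

For kinetics satisfying (A1)–(A3) with a strongly connected influence graph, formula (5) is the threshold for uniqueness of the constrained backward Euler step under arbitrary species-dependent transport. Below it, we replaced the projected gradient by a preconditioned residual step, and the Euclidean merit function by $d(x,Tx)$. The resulting projected Newton–Krylov method finds the root in the box whenever one exists. Its global rate is independent of the mesh and the transport, although it depends on the stiffness of the chemistry and, in case (12), on a lower bound for the data.

Above the threshold, uniqueness fails. For nonlinear kinetics with a negative cycle, no globalization technique can then guarantee an approximate root in polynomial time, unless P = NP.

These lower bounds concern the worst discretization. We have not decided the case $\tau=\tau_c$, nor determined the threshold when all species share one velocity field.
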